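# Competitive Fair Scheduling with a Predicted Job Count: Tight Bounds for the $\ell_k$ Norms of Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive online scheduling on one unit-speed machine to minimize the $\ell_k$ norm of stretch, for fixed $1<k\le\infty$. The case $k=\infty$ is max-stretch. We determine the optimal deterministic competitive ratio in terms of the number of jobs $n$, with no restriction on job sizes.

If $n$ is unknown, no deterministic algorithm is $o(n^{1-1/k})$-competitive, even with exact sizes, and SRPT attains $O(n^{1-1/k})$. If $n$ is known, the optimal ratio with exact sizes is $\Theta(c_k(n))$, where
$$c_k(n)=n^{(1-1/k^2)/2}\quad(k<\infty),\qquad c_\infty(n)=\sqrt{n/\log n}.$$
For finite $k$, this lower bound also holds for randomized algorithms.

We then allow arbitrarily wrong size predictions. For known $n$ and every $R\ge n^4$, the best consistency of a deterministic $R$-robust algorithm is
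$$\Theta\big(c_k(n)+(n/\log R)^{1-1/k}\big).$$

## 1 Introduction

The *stretch* of a job is its response time divided by its size. Total stretch rewards efficiency, and max-stretch rewards fairness. The $\ell_k$ norms interpolate between the two. Bansal and Pruhs (2003) showed that for $1<k<\infty$ every online algorithm loses a factor $n^{\Omega(1)}$, while a slightly faster machine permits a constant ratio. To our knowledge, the correct exponent at unit speed has remained open.

Zhao et al. (2025) brought job size predictions to max-stretch. Their algorithm is $O(\eta^3\sqrt P)$-competitive, where $\eta$ is the prediction error and $P$ is the ratio of the largest size to the smallest. Without size information the optimal deterministic ratio is $n$, attained by Round Robin (RR). To guard against bad predictions, they run RR on additional speed, since giving it a constant share of a unit-speed machine ruins the guarantee.

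This leaves two basic questions. When $P$ is large, can size information beat RR at all? And what does protection against bad predictions cost when no additional speed is available? We answer both, along with their analogues for every $\ell_k$ norm with $k>1$. The answers depend on one further piece of information, the number of jobs.

**Prediction errors.** Job $J_j$ has true size $p_j^*$ and arrives with a prediction $p_j$. The size error is $\eta=\max_j\max\{p_j/p_j^*,\,p_j^*/p_j\}$. An algorithm may also receive a prediction $N\ge1$ of the job count at time $0$, with error $\nu=\max\{N/n,\,n/N\}$. Our algorithms know neither error.

**Competitive ratio, consistency, and robustness.** The competitive ratio is the supremum, over instances with $n$ jobs, of the algorithm's cost divided by the optimal offline cost $\mathrm{OPT}$. For randomized algorithms we use expected cost against an oblivious adversary. *Consistency* is the ratio over instances with $\eta=1$. *Robustness* is the ratio over instances with arbitrary size predictions. The optimum always uses unit speed.

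### Contributions

1. **Tight bounds for the norms of stretch:** Without the job count, the elementary ratio $O(n^{1-1/k})$ is the best possible deterministic order (Theorem 3.1). In particular, exact sizes alone do not improve on the order of RR for max-stretch. With the count, the ratio drops to $\Theta(c_k(n))$. For the $\ell_2$ norm, the exponent falls from $1/2$ to $3/8$.

2. **Algorithms that tolerate errors:** For finite $k$, Capped-EDF is $O(\eta^7\nu^2c_k(n))$-competitive (Theorem 4.2). For max-stretch, Staged-EDF is $3\eta\sqrt{\nu n}$-competitive (Theorem 4.4). For known $n$ and $\eta\le\sqrt{n/\log n}$, the latter is within $O(\sqrt{\log n})$ of the best deterministic ratio.

3. **The consistency-robustness frontier:** For deterministic algorithms that know $n$, we determine the unit-speed frontier up to a constant factor in consistency, for all $R\ge n^4$ (Theorem 5.1). Optimal consistency requires robustness exponential in a power of $n$.

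4. **The value of extra speed:** For max-stretch at fixed speed $1+\epsilon$, the robustness $n/\epsilon$ obtained by Zhao et al. is optimal, including its leading constant, among deterministic algorithms with consistency $o(n)$ (Theorem 6.1).

Our bounds are functions of $n$ and are incomparable with bounds in $P$.

## 2 Preliminaries

**Problem definition.** Jobs $J_1,\dots,J_n$ are indexed in order of their release times $r_j$. A schedule may preempt jobs and divide the machine among them. Job $J_j$ is *active* during $[r_j,C_j)$, where $C_j$ is its completion time. Its stretch is $S_j=(C_j-r_j)/p_j^*$, and the cost of the schedule is $\|S\|_k$. At unit speed, $S_j\ge1$. Hidden constants may depend on $k$.

**Related work.** For clairvoyant max-stretch, Bender et al. (1998; 2002) gave $O(\sqrt P)$-competitive algorithms and an $\Omega(P^{1/3})$ lower bound. Legrand et al. (2008) and Chekuri and Moseley (2008) strengthened the lower bound, the latter explicitly for unknown $P$. The non-clairvoyant lower bound $n$ appears in Casanova et al. (2011) and Zhao et al. (2025). For total stretch, Shortest Remaining Processing Time (SRPT) is 2-competitive (Muthukrishnan et al., 1999), and Azar et al. (2022) handle inaccurate sizes.

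The job count has been used for other objectives. Kuo (2021) uses an estimate of $n$ to set a starvation threshold, and obtains ratio $O(n^{1/3})$ for the $\ell_2$ norm of flow time. Bruchhold et al. (2026) show that knowing $n$ changes the exponent for deterministic non-clairvoyant total flow time.

We build on several earlier ideas. Earliest Deadline First (EDF) with deadlines proportional to size is due to Bender et al. (1998). So is the adversary that forces a backlog onto smaller jobs, a device also used by Bansal and Pruhs (2003). Comparing remaining work by size class is standard (see Becchetti et al., 2004). Sharing the machine with RR is the Preferential Round Robin of Purohit et al. (2018).

## 3 Online Scheduling with Unknown and Known Job Count

We begin with the limits of online algorithms. Proofs are in Appendix A.

### 3.1 Unknown job count

**Theorem 3.1** (Unknown Count). *Let $1<k\le\infty$. Suppose that sizes are exact and no information about $n$ is given. SRPT is $2n^{1-1/k}$-competitive. No deterministic algorithm is $o(n^{1-1/k})$-competitive, and no randomized algorithm is $O(n^{1-1/k}/\log^2n)$-competitive.*

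The adversary starts a stream of jobs just before one large job would finish. The stream fills the machine, and its job sizes halve repeatedly. A competitive algorithm must keep passing the leftover work down to the newest jobs. Eventually the leftover is enormous compared with their size, whereas the optimum could have postponed the first job alone.

### 3.2 Known job count

**Theorem 3.2** (Lower Bound for Finite $k$). *Let $1<k<\infty$. Every randomized algorithm has competitive ratio $\Omega(n^{(1-1/k^2)/2})$, even if sizes are exact and $n$ is known.*

**Theorem 3.3** (Lower Bound for Max-Stretch). *Let $k=\infty$. On instances with size error at most $\eta$, every deterministic algorithm has competitive ratio*
$$\Omega\big(\min\{\eta\sqrt{n/\log n},\ n/\log n\}\big),$$
*even if it knows $n$ and $\eta$.*

## 4 Online Scheduling with Predictions

We give one algorithm for finite $k$ and one for max-stretch. We analyze both on a machine of speed $1-\delta$. The main case is $\delta=0$, and Section 5 uses positive $\delta$. Proofs are in Appendices B and C.

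### 4.1 Algorithm overview

Give each job a deadline at stretch about $\theta$. If the optimum is well below $\theta$, EDF meets these deadlines. We show that it also keeps the total stretch within a constant factor of the optimal schedule's total stretch. The resulting ratio is $O(\theta^{1-1/k})$.

If the optimum is of order at least $\theta$, serving the smallest jobs first has ratio $O((n^{1+1/k}/\theta)^{1-1/k})$. The two ratios balance at $\theta=n^{(k+1)/(2k)}$.

The difficulty lies in changing from the first policy to the second. By the time EDF learns that the optimum is large, it may have built long queues of small jobs. We therefore cap these queues by postponing the deadlines of larger jobs. The postponement is designed so that a job can be late only while a long queue persists. The optimum must pay for that queue too.

The following lemma lets us tolerate a slightly slower machine.

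**Lemma 4.1** (Slack). *Let $a<b$ and $\lambda>0$. Let $U$ be a set of at most $n$ jobs released at or after $a$. If a unit-speed schedule completes every $J_j\in U$ by $b-p_j^*/\lambda$, then*
$$\sum_{J_j\in U}p_j^*\le(1-e^{-\lambda n})(b-a).$$

### 4.2 Capped-EDF

Let $q_j=2^{\lceil\log_2p_j\rceil}$, and say that $J_j$ has *class* $i$ if $q_j=2^i$. The algorithm has a parameter $\theta\ge4$, a cap $H=\lceil N/\theta\rceil$, and a budget $B=\theta N^{1-1/k}$.

The *base deadline* of $J_j$ is
$$d_j^0=r_j+(\theta-1/j)\,q_j.$$
The term $1/j$ makes base deadlines strictly increasing within a class.

Let $g_h(t)$ be the base deadline of the $(H+1)$-th most recent class-$h$ job released by time $t$, whether or not it has finished. Put $g_h(t)=-\infty$ if there is no such job. The *deadline* of a class-$i$ job at time $t$ is
$$d_j(t)=\max\Big\{d_j^0,\ \max_{h<i}g_h(t)\Big\}.$$
Finally, let $Y(t)=\sum_{j:\,r_j\le t}(\min\{t,C_j\}-r_j)/q_j$.

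> **Algorithm 1: Capped-EDF**
>
> 1. Run the active job with the smallest $d_j(t)$. Break ties by lower class, then by lower index.
> 2. Let $t_1$ be the first time at which $Y(t)\ge B$ or an active job has $d_j(t)\le t$.
> 3. From $t_1$ onward, run the active job of lowest class. Break ties by lower index.

**Theorem 4.2** (Competitive Ratio of Capped-EDF). *Let $1<k<\infty$, $4N^{(k+1)/(2k)}\le\theta\le4N$, and $\rho=\max\{1,n/N\}$. Suppose that*
$$0\le\delta\le\frac{e^{-2\eta n/\theta}}{8\eta n\theta}.\tag{1}$$
*At speed $1-\delta$, Capped-EDF has cost $O(\eta^7\rho^2\theta^{1-1/k})\cdot\mathrm{OPT}$. In particular, at unit speed with $\theta=4N^{(k+1)/(2k)}$, it is $O(\eta^7\nu^2c_k(n))$-competitive.*

*Remark 4.3.* The analysis also gives efficiency under a fairness constraint. Suppose sizes are exact and we are given a feasible max-stretch bound $s$. Take $\theta=4s$, $H=B=\infty$ and $\delta=0$. By Lemmas B.4 and B.5, the algorithm has max-stretch at most $8s$. Its total stretch is at most $24$ times that of any schedule with max-stretch at most $s$.

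### 4.3 Staged-EDF

> **Algorithm 2: Staged-EDF with thresholds $K_1<\dots<K_l$**
>
> 1. In stage $h$, run the active job with the smallest deadline $r_j+K_hp_j$.
> 2. End the stage as soon as some job is still active at its deadline.
> 3. After stage $l$, run RR.

**Theorem 4.4** (Competitive Ratio of Staged-EDF). *Let $k=\infty$.*

*(i) At unit speed with one threshold $K$, Staged-EDF is $\eta(K+2n/K)$-competitive. For $K=\sqrt N$ this is at most $3\eta\sqrt{\nu n}$.*

*(ii) Suppose sizes are exact, $c\ge4$, $c^2\ln c\ge4n$, and $0\le\delta\le\min\{1/c,\,e^{-2n/c}\}$. At speed $1-\delta$ with thresholds $c$ and $c^2$, Staged-EDF is $2c$-competitive. For known $n$ and $\delta=0$, this gives ratio $O(\sqrt{n/\log n})$.*

## 5 Consistency-Robustness Trade-offs

We now require a guarantee under arbitrary size predictions. Proofs are in Appendix D.

**Theorem 5.1** (The Unit-Speed Frontier). *Fix $1<k\le\infty$, and let $n^4\le R\le\infty$. Among deterministic unit-speed algorithms that know $n$ and are $R$-robust, the optimal consistency is*
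$$\Theta\big(c_k(n)+(n/\log R)^{1-1/k}\big).$$

The upper bound comes from Preferential Round Robin. Zhao et al. showed that this method fails when RR receives a constant share. With the share $n/R$, it attains the frontier.

**Lemma 5.2** (Time-Sharing). *Suppose an algorithm is $c$-competitive with exact sizes at speed $1-\delta$. If $\epsilon\ge0$ and $\delta+\epsilon>0$, there is a $(1+\epsilon)$-speed algorithm that is $c$-consistent and $n/(\delta+\epsilon)$-robust.*

For the lower bound, a robust algorithm must do a little work on a job predicted to be large. An adversary can then force that delay onto ever smaller jobs.

**Theorem 5.3** (Price of Robustness). *Let $1<k\le\infty$ and $n\le R<\infty$. Every deterministic unit-speed $R$-robust algorithm has consistency $\Omega((n/\log R)^{1-1/k})$, even if it knows $n$.*

## 6 Robustness under Resource Augmentation

Any fixed amount of extra speed removes the exponential trade-off. For max-stretch, Zhao et al. obtained robustness $n/\epsilon$ and a lower bound of $n/(1+\epsilon)$. The larger value is the correct one whenever consistency is sublinear.

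**Theorem 6.1** (Optimal Use of Extra Speed). *Fix $\epsilon>0$ and $1<k\le\infty$, and suppose $n$ is known. There is a deterministic $(1+\epsilon)$-speed algorithm that is $O(c_k(n))$-consistent and $n/\epsilon$-robust. For $k=\infty$, every deterministic $(1+\epsilon)$-speed algorithm with consistency $o(n)$ has robustness at least $(1-o(1))\,n/\epsilon$.*

## 7 Conclusion

For every $\ell_k$ norm of stretch with $k>1$, advance knowledge of the job count lowers the exponent of the competitive ratio. For deterministic algorithms at unit speed, demanding polynomial robustness removes all but a logarithmic part of this gain.

Three questions remain. We have not determined the optimal dependence on $\eta$ for finite $k$, and the exponent $7$ is unlikely to be tight. Theorem 5.1 does not cover robustness between $n$ and $n^4$. The frontier for randomized algorithms is also open.

## A Missing Proofs for Section 3

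Jobs are released *back to back* if each arrives when its predecessor would finish, had the predecessor run on arrival. To *pad* an instance is to append correctly predicted unit jobs, released late and far apart. Each has stretch $1$ in the optimum.

**Definition A.1** (Staircase). Fix positive integers $D,m_1,\dots,m_M$ with $m_M\le2^{M-D-1}$. Level $0$ is one job of size $1$, released at time $0$. Put $T_0=1-2^{-D}$. For $i\ge1$, level $i$ consists of $m_i$ jobs of size $2^{-i}$, released back to back from $T_{i-1}$. Put $T_i=T_{i-1}+m_i2^{-i}$.

Let $I_i$ be the instance consisting of levels $0,\dots,i$, and let $n_i$ be its number of jobs. Put $x_i=\max\{1,2^{i-D}\}$.

Processing jobs in release order gives each job of level $h\ge1$ stretch $1+2^{h-D}$. Alternatively, we can interrupt the first job at $T_0$, run every other job on arrival, and finish the first job last. Hence
$$\mathrm{OPT}(I_i)\le\min\big\{2x_in_i^{1/k},\ T_i+1+n_i^{1/k}\big\}.\tag{2}$$

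For an online algorithm, let $A_i$ be the $\ell_k$ norm of the values $(\min\{C_j,T_i\}-r_j)/p_j^*$ over $J_j\in I_i$. This depends only on the schedule before $T_i$. It is a lower bound on the algorithm's cost for every instance that agrees with $I_i$ before $T_i$.

**Lemma A.2.** *For every outcome of the algorithm's random choices, some $i\ge1$ has $A_i\ge m_i/2$, and*
$$\sum_{i=1}^M\frac{A_i}{m_i\,x_i^{1/k}}\ge\frac18.\tag{3}$$

*Proof.* Run the algorithm on $I_M$. The total size is $T_M+2^{-D}$, so at least $2^{-D}$ work remains at $T_M$. Level $M$ has total size at most $2^{-D-1}$.

Let $y_i$ count the level-$(i-1)$ jobs unfinished at $T_i$. Then $\sum_{i=1}^My_i2^{1-i}\ge2^{-D-1}$, that is,
$$\sum_{i=1}^My_i/2^{i-D}\ge1/4.$$
Each job counted by $y_i$ has accumulated stretch at least $m_i/2$ by $T_i$. Thus $A_i\ge y_i^{1/k}m_i/2$ whenever $y_i\ge1$. This proves the first claim.

If some $y_i\ge x_i$, the corresponding term of (3) is at least $1/2$. Otherwise $y_i=0$ for $i\le D$, and for $i>D$ the $i$-th term is at least $y_i/(2x_i)$. These bounds sum to at least $1/8$. ∎

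We will use $m_i=\lceil m2^{i/2}\rceil$ for a number $m\ge1$. As long as this formula is used, geometric sums give
$$n_i\le8m_i,\qquad T_i\le6m.\tag{4}$$

*Proof of Theorem 3.1.* SRPT has total stretch at most twice that of any schedule (Muthukrishnan et al., 1999). If $S^*$ is an optimal stretch vector for the $\ell_k$ norm, SRPT therefore satisfies
$$\|S\|_k\le\|S\|_1\le2\|S^*\|_1\le2n^{1-1/k}\,\mathrm{OPT}.$$

Now suppose an algorithm has ratio at most $f(n)n^{1-1/k}$ with $f(n)\to0$. We may assume that $f$ is non-increasing. Use $m_i=\lceil m2^{i/2}\rceil$ for all $i$. For any $m$ and $D$, the condition $m_M\le2^{M-D-1}$ holds when $M$ is large.

By (2) and (4), $\mathrm{OPT}(I_i)\le2n_i^{1/k}$ for $i\le D$, and $\mathrm{OPT}(I_i)\le8m\,n_i^{1/k}$ for all $i$. Consequently
$$\frac{\mathbb E[A_i]}{m_i}\le\begin{cases}16f(m_i),&i\le D,\\64mf(m_i),&i>D.\end{cases}$$

For a deterministic algorithm, choose $m$ and then $D$ so large that both bounds are below $1/2$. This contradicts the first claim of Lemma A.2.

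For a randomized algorithm with $f(n)=O(1/\log^2n)$, the bounds sum to $O(1/\log m)+O(m/D)$. Choosing $m$ and then $D$ large contradicts (3). ∎

*Proof of Theorem 3.2.* Let $\beta$ be a large constant depending on $k$, and let $D$ be large in terms of $\beta$ and $k$. Until $\beta$ is fixed, hidden constants do not depend on it. Put
$$X=2^D,\qquad\theta=X^{(k+1)/(k-1)},\qquad c=X^{1+1/k}=\theta^{1-1/k}.$$
Let $L=\lceil\log_2(4\beta^2\theta)\rceil$ and $M=2D+L$. Define
$$m_i=\lceil\beta\theta2^{i/2}\rceil\quad(1\le i\le2D),\qquad m_{2D+l}=\lceil\beta^2\theta X2^{-l/(2k)}\rceil\quad(1\le l\le L).$$
Then $m_M\le2\beta^2\theta X\le2^{M-D-1}$, so this is a staircase. Moreover,
$$n_M=O(\beta^2\theta X),\qquad T_M\le6\beta\theta+2\beta^2\theta/X.$$
Since $\theta^k=\theta X^{k+1}$, we have $T_M+1+n_M^{1/k}=O(\beta\theta)$ for large $D$.

Suppose that $\mathbb E[A_i]\le c\cdot\mathrm{OPT}(I_i)$ for every $i$. For $i\le2D$, use (4) and the first bound in (2). The expected $i$-th term of (3) is at most
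$$16\Big(\frac{\theta x_i}{m_i}\Big)^{1-1/k}\le16\big(\beta^{-1}2^{-\min\{i,\,2D-i\}/2}\big)^{1-1/k}.$$
For $i=2D+l$ we have $x_i=X2^l$. By the second bound in (2), the expected term is at most
$$\frac{c\cdot O(\beta\theta)}{\beta^2\theta X2^{-l/(2k)}(X2^l)^{1/k}}=O\big(\beta^{-1}2^{-l/(2k)}\big).$$
The sum is $O(\beta^{-(1-1/k)})$, which contradicts (3) for large $\beta$. Fix such a $\beta$. We have shown that every randomized algorithm satisfies $\mathbb E[A_i]>c\cdot\mathrm{OPT}(I_i)$ for some $i$.

It remains to use exactly $n$ jobs. We have $n_M\le\kappa X^{2k/(k-1)}$ for a constant $\kappa$. Choose the largest $D$ for which this bound is at most $n/2$. Then $c=\Omega(c_k(n))$.

Build the instance from pieces in consecutive time windows of length $T_M+1$. Once the earlier pieces are fixed, the algorithm's treatment of the next piece is itself a randomized online algorithm. We can therefore choose the next piece to be a shifted $I_i$ with $\mathbb E[A_i]>c\cdot\mathrm{OPT}(I_i)$. This choice does not depend on the random outcomes. Stop when at least $n/2$ jobs have been used, and pad to $n$.

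Let $A^{(w)}$ and $\mathrm{OPT}^{(w)}$ be the two quantities for piece $w$. Convexity of the norm shows that the expected cost is at least
$$\big\|(\mathbb E[A^{(w)}])_w\big\|_k\ge c\,\big\|(\mathrm{OPT}^{(w)})_w\big\|_k.$$
Each piece has an optimal schedule that finishes within its window. Since every stretch is at least $1$,
$$\mathrm{OPT}^k\le\sum_w(\mathrm{OPT}^{(w)})^k+n/2\le2\sum_w(\mathrm{OPT}^{(w)})^k.$$
The ratio is at least $c/2$. ∎

*Proof of Theorem 3.3.* Suppose the algorithm is $c$-competitive, where $c\ge\eta^2$. Put
$$m=\lceil6c^2/\eta^2\rceil,\qquad q=2c/m\le1/3,\qquad M=\lceil\log_2m\rceil+2.$$
We show that $n\le mM$. Assume otherwise.

Release a job $J$ at time $0$ with prediction $\eta$. From time $1-q$, release blocks $0,\dots,M-1$ back to back. Block $i$ has $m$ correctly predicted jobs of size $q2^{-i}$. Put $b=1-q+4c$. Every job of block $i$ is released before $b-mq2^{-i}$. Consider two instances, each padded to $n$ jobs.

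In the first, $J$ has size $1$ and only block $0$ is released. Processing in release order gives max-stretch at most $2$. Hence the algorithm gives $J$ one unit of processing by time $2c$. At least $q$ of this is given after time $1-q$.

In the second, $J$ has size $\eta^2$ and all blocks are released. Block $1$ starts after time $2c$, so the algorithm behaves identically until $J$ has received one unit. The blocks have total size $4c(1-2^{-M})>4c-q$. Some block job is therefore unfinished at $b$, and its stretch exceeds $m$.

The optimum can run the blocks on arrival and $J$ last. Its cost is at most $(b+\eta^2)/\eta^2\le6c/\eta^2$. The ratio exceeds $c$, a contradiction.

Thus $m=\Omega(n/\log n)$. If $c_0$ is the algorithm's ratio, taking $c=\max\{c_0,\eta^2\}$ gives
$$\max\{c_0,\eta^2\}\ge\kappa\eta\sqrt{n/\log n}$$
for an absolute constant $\kappa>0$. This proves the theorem for $\eta\le(\kappa/2)\sqrt{n/\log n}$. For larger $\eta$, apply the result at this threshold. ∎

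## B Missing Proofs for Sections 4.1 and 4.2

*Proof of Lemma 4.1.* Let $f(t)\in[0,1]$ be the rate at which the schedule processes $U$, and let $W=\int_a^bf(t)\,dt$. While $J_j$ runs, $1/(b-t)\le\lambda/p_j^*$. Since $1/(b-t)$ is increasing,
$$\ln\frac{b-a}{b-a-W}=\int_a^{a+W}\frac{dt}{b-t}\le\int_a^b\frac{f(t)}{b-t}\,dt\le\lambda n.$$
Rearranging gives the claim. ∎

For the rest of this appendix, assume (1). In particular, $\delta\le1/2$. Put $t_1=\infty$ if the algorithm never switches.

Define the *rounded stretch* $\tilde S_j=(C_j-r_j)/q_j$. Since $q_j/(2\eta)<p_j^*\le\eta q_j$, every schedule satisfies $S_j\le2\eta\tilde S_j$ and $\tilde S_j\le\eta S_j$.

For Capped-EDF at time $t$, we use the following notation:

- $Q_i(t)$ is the number of active jobs of class $i$.
- $V_i(t)$ is the remaining work of active jobs of class **at most** $i$.
- $i_0(t)$ is the lowest class with an active job. If there is none, put $2^{-i_0(t)}=0$.

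Then $Y'(t)=\sum_iQ_i(t)2^{-i}$ and $Y(\infty)=\|\tilde S\|_1$. Each class is served in index order, so it has at most one partly processed job. Hence
$$Q_i(t)\le1+2\eta V_i(t)/2^i.\tag{5}$$

For a unit-speed schedule $\sigma$, define $S^\sigma$ and $V_i^\sigma$ in the same way, and put $z_i(t)=2\eta V_i^\sigma(t)/2^i$.

**Lemma B.1** (Cost of Remaining Work). *For every $\sigma$ and real $l\ge1$,*
$$\int\sum_iz_i(t)^l\,2^{-i}\,dt\le2^{l+1}\eta^{2l+1}\|S^\sigma\|_l^l.$$

*Proof.* At time $t$, order the jobs of class at most $i$ active in $\sigma$ by completion time. For each such job, $C_j^\sigma-t$ is at least the remaining work up to and including that job. Telescoping the $l$-th powers of these partial sums gives
$$V_i^\sigma(t)^l\le l\sum_jp_j^*(C_j^\sigma-t)^{l-1},$$
where the sum is over those jobs. Integrating yields
$$\int V_i^\sigma(t)^l\,dt\le\sum_{j:\,q_j\le2^i}(p_j^*)^{l+1}(S_j^\sigma)^l.$$
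Multiply by $(2\eta)^l2^{-i(l+1)}$ and sum over $i$. The claim follows from $\sum_{i:\,2^i\ge q_j}2^{-i(l+1)}\le2q_j^{-(l+1)}$ and $p_j^*\le\eta q_j$. ∎

**Lemma B.2** (Effect of the Cap). *For every $\sigma$, $i$ and $t$, we have $V_i(t)\le V_i^\sigma(t)+3\eta H2^i$.*

*Proof.* Suppose $t<t_1$ and class $h$ has more than $H$ active jobs. Its oldest active job has base deadline at most $g_h(t)$, so its deadline is at most $\max_{h'\le h}g_{h'}(t)$. Every job of higher class has a deadline at least this large and loses ties. Thus no higher class runs. The same holds after $t_1$.

Whenever the algorithm is not running a class at most $i$, it follows that
$$V_i\le\sum_{h\le i}H\eta2^h=2\eta H2^i.$$
At all other times, the continuous function $V_i-V_i^\sigma$ grows at rate at most $\delta$. Those times have total length at most $2\eta n2^i$. By (1), they add at most $2^i$. ∎

Call $J_j$ *late* at time $t$ if it is active and $t\ge r_j+\theta q_j$. Put $L_j=\max\{0,\tilde S_j-\theta\}$, so that $J_j$ is late for $q_jL_j$ time.

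**Lemma B.3** (Late Jobs). *Every job has $L_j\le2\eta n$. If a class-$i$ job is late at time $t<t_1$, then some class $h<i$ has $H$ active jobs that have received no processing.*

*Proof.* Let $J_j$ have class $i$ and be late at $t<t_1$. Then $d_j(t)>t>d_j^0$, so $d_j(t)=\max_{h<i}g_h(t)$. No job of higher class has a smaller deadline, so none runs. After $t_1$, no higher class runs while $J_j$ is active either. Processing all jobs of class at most $i$ takes at most $2\eta nq_j$ time. This proves the first claim.

For the second, write $d_j(t)=g_h(t)=d_x^0$, where $J_x$ has class $h<i$. Since
$$r_x+\theta q_x>d_x^0>t\ge r_j+\theta q_j,$$
we have $r_x>r_j$. By definition of $g_h$, exactly $H$ class-$h$ jobs $J_y$ follow $J_x$ and are released by $t$. For each of them and every $u\in[r_y,t]$, job $J_j$ is active and
$$d_y(u)\ge d_y^0>d_x^0=d_j(t)\ge d_j(u).$$
Hence none of these $H$ jobs has run. ∎

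Call $\sigma$ *fair* if all its rounded stretches are at most $\theta/4$. Put $\zeta=1/(4\eta n)$.

**Lemma B.4** (Domination of Fair Schedules). *Let $\sigma$ be fair, $t\le t_1$, and $i\in\mathbb Z$. The active jobs with $d_j(t)\le t+\theta2^i$ have total remaining work at most $V_i^\sigma(t)+\zeta2^i$. Consequently $V_i(t)\le V_i^\sigma(t)+\zeta2^i$, and no active job has $d_j(t)\le t$.*

*Proof.* Put $b=t+\theta2^i$. Call a job *urgent* at time $u$ if it is active and $d_j(u)\le b$. We may assume that some job is urgent at $t$.

Let $a$ be the least time such that an urgent job exists at every time in $[a,t]$. Let $U$ be the set of jobs urgent at some time in this interval. Write $W$ for their total size and put $T=t-a$.

Deadlines never decrease, so an urgent job has been urgent since its release. By minimality of $a$, every job of $U$ is released at or after $a$. The algorithm runs $U$ throughout $[a,t)$. Its remaining work on $U$ at time $t$ is therefore
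$$w=W-(1-\delta)T>0.$$

Every $J_j\in U$ satisfies $r_j+\frac34\theta q_j\le d_j^0\le b$. Fairness gives
$$C_j^\sigma\le b-\theta q_j/2.\tag{6}$$
If $J_j$ has class above $i$, the right side is at most $t$. Thus $W\le T+V_i^\sigma(t)$, and
$$w\le V_i^\sigma(t)+\delta T.$$

To bound $\delta T$, put $\xi=e^{-2\eta n/\theta}$. By (6) and Lemma 4.1 with $\lambda=2\eta/\theta$, we have $W\le(1-\xi)(T+\theta2^i)$. Since $w>0$, it follows that $(\xi-\delta)T\le\theta2^i$. Condition (1) now gives $\delta T\le2\delta\theta2^i/\xi\le\zeta2^i$. This proves the main claim.

Every active job of class at most $i$ has deadline below $t+\theta2^i$, which gives the bound on $V_i$. An active job with $d_j(t)\le t$ would be counted for every $i$. This is impossible because the bound tends to $0$ as $i\to-\infty$. ∎

**Lemma B.5** (Total Stretch before the Switch). *If $\sigma$ is fair, then $Y(t_1)\le12\eta^3\|S^\sigma\|_1$.*

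*Proof.* Before $t_1$, inequality (5) and Lemma B.4 give $Q_i\le2+z_i$. Hence
$$Y'\le4\cdot2^{-i_0}+\sum_iz_i2^{-i}.$$
By Lemma B.1, the last sum integrates to at most $4\eta^3\|S^\sigma\|_1$. We split the integral of $2^{-i_0}$ over $[0,t_1)$ into two parts.

First consider times when $\sigma$ has an active job of class at most $i_0(t)$. Then $2^{-i_0(t)}$ is at most the sum of $1/q_j$ over jobs active in $\sigma$. These times contribute at most $\eta\|S^\sigma\|_1$.

At the other busy times, $V^\sigma_{i_0(t)}(t)=0$. The running job has deadline below $t+\theta2^{i_0(t)}$, so by Lemma B.4 its remaining work is at most $\zeta2^{i_0(t)}$. For a fixed running job and a fixed value $i$ of $i_0$, such times have total length at most $2\zeta2^i$. There are at most $n^2$ such pairs, so these times contribute at most $2\zeta n^2\le n\le\|S^\sigma\|_1$.

Therefore $Y(t_1)\le(8\eta+4\eta^3)\|S^\sigma\|_1$. ∎

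*Proof of Theorem 4.2.* Let $\sigma$ be optimal and put $\Lambda=\mathrm{OPT}$. Hölder's inequality and $S_j^\sigma\ge1$ give
$$\|S^\sigma\|_1\le\rho N^{1-1/k}\Lambda,\qquad\|S^\sigma\|_1\le\Lambda^k.\tag{7}$$
Since $S_j\le2\eta\tilde S_j$, it suffices to prove $\|\tilde S\|_k=O(\eta^6\rho^2\theta^{1-1/k}\Lambda)$.

**Case 1** ($12\eta^3\rho\Lambda<\theta$). The rounded stretches of $\sigma$ are at most $\eta\Lambda$, so $\sigma$ is fair. Lemma B.5 and (7) give $Y(t_1)<B$, and Lemma B.4 excludes a missed deadline. Thus the algorithm never switches.

Write $\tilde S_j=\min\{\tilde S_j,\theta\}+L_j$. By Lemma B.5 and (7),
$$\sum_j\min\{\tilde S_j,\theta\}^k\le\theta^{k-1}Y(\infty)\le12\eta^3\theta^{k-1}\Lambda^k.\tag{8}$$

Consider a time at which some job is late. By Lemma B.3, below its class there is a class $h$ with $V_h\ge H2^h/(2\eta)$. Lemma B.4 gives $z_h\ge H-2\eta\zeta\ge H/2$. Now let $h$ be the lowest class with $z_h\ge H/2$. Every late job has class above $h$.

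For every $i$,
$$Q_i\le2+z_i\le\tfrac52H+(2/H)^{k-1}z_i^k.$$
Also,
$$\sum_{i>h}\tfrac52H2^{-i}=\tfrac52H2^{-h}\le5(2/H)^{k-1}z_h^k2^{-h}.$$
Combining these bounds,
$$\sum_{J_j\text{ late}}\frac1{q_j}\le\sum_{i>h}Q_i2^{-i}\le5(2/H)^{k-1}\sum_iz_i^k2^{-i}.$$
The left side integrates to $\sum_jL_j$. Lemma B.1 and $L_j\le2\eta n$ now yield
$$\sum_jL_j^k\le5\cdot2^{3k-1}\eta^{3k}(n/H)^{k-1}\Lambda^k.$$
Since $n/H\le\rho\theta$, we obtain $\|L\|_k\le20\eta^3\rho\,\theta^{1-1/k}\Lambda$. Together with (8), this gives $\|\tilde S\|_k\le32\eta^3\rho\,\theta^{1-1/k}\Lambda$.

**Case 2** ($\theta\le12\eta^3\rho\Lambda$). By (5) and Lemma B.2, $Q_i\le7\eta^2H+z_i$. Hence
$$Y'\le14\eta^2H\,2^{-i_0}+\sum_iz_i2^{-i}.$$
After $t_1$ the running job has class $i_0$, so
$$\int_{t_1}^\infty2^{-i_0(t)}\,dt\le\sum_j\frac{p_j^*}{(1-\delta)q_j}\le2\eta n.$$
Using $Y(t_1)\le B$ and Lemma B.1, we get
$$\|\tilde S\|_1\le B+28\eta^3Hn+4\eta^3\|S^\sigma\|_1.$$
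The assumed range of $\theta$ implies $HN\le5N^2/\theta\le\theta N^{1-1/k}$. By (7) and the case assumption,
$$\|\tilde S\|_1=O\big(\eta^6\rho^2N^{1-1/k}\Lambda\big).$$
Lemma B.3 and the case assumption also give
$$\|\tilde S\|_\infty\le\theta+2\eta n\le6\eta\rho N=O\big(\eta^4\rho^2(N/\theta)\Lambda\big).$$
Therefore
$$\|\tilde S\|_k\le\|\tilde S\|_1^{1/k}\|\tilde S\|_\infty^{1-1/k}=O\Big(\eta^6\rho^2\big(N^{1+1/k}/\theta\big)^{1-1/k}\Lambda\Big).$$
Since $N^{1+1/k}\le\theta^2$, this is the required bound.

The theorem's last statement follows from $\rho^2c_k(N)\le\nu^2c_k(n)$. ∎

## C Missing Proofs for Section 4.3

**Lemma C.1.** *Run Staged-EDF at speed $1-\delta$ with first threshold $K$, where $\delta\le e^{-2\eta n/K}$. If the first stage ends, then $\mathrm{OPT}>K/(2\eta)$.*

*Proof.* Suppose the stage ends at $b$. Let $a$ be the least time such that, throughout $[a,b]$, some active job has deadline at most $b$. Let $U$ consist of the jobs with deadline at most $b$ that are active at some time in this interval. All are released at or after $a$. The algorithm runs $U$ throughout $[a,b)$ without finishing it, so its total size exceeds $(1-\delta)(b-a)$.

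If $\mathrm{OPT}\le K/(2\eta)$, the optimum completes each $J_j\in U$ by
$$r_j+Kp_j/2\le b-Kp_j/2\le b-Kp_j^*/(2\eta).$$
Lemma 4.1 then bounds the total size by $(1-e^{-2\eta n/K})(b-a)$, a contradiction. ∎

*Proof of Theorem 4.4.* (i) If the stage never ends, every stretch is at most $\eta K$, and $\mathrm{OPT}\ge1$. Otherwise each job spends at most $Kp_j$ time in the stage and at most $np_j^*$ time under RR. The cost is at most $\eta K+n$, while $\mathrm{OPT}\ge\max\{1,K/(2\eta)\}$ by Lemma C.1. The bound follows.

(ii) If the first stage never ends, the cost is at most $c$. If only the first stage ends, the cost is at most $c^2$, and $\mathrm{OPT}>c/2$ by Lemma C.1.

Suppose the two stages end at $t_1$ and $b$. Every job active at $t_1$ has $r_j+cp_j\ge t_1$, so $b>t_1$. We claim that $\mathrm{OPT}>c^2/2$.

Let $a\ge t_1$ be least such that, throughout $[a,b]$, some active job has $r_j+c^2p_j\le b$. Let $U$ consist of all such jobs active at some time in $[a,b]$, and put $T=b-a>0$. As before, the total size of $U$ exceeds $(1-\delta)T$.

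A job of $U$ can be released before $a$ only if $a=t_1$. For such a job, $r_j+cp_j\ge a$ and $r_j+c^2p_j\le b$. These imply $(c^2-c)p_j\le T$, and hence $r_j\ge a-T/(c-1)$. Thus all of $U$ is released at or after $b-Tc/(c-1)$.

If $\mathrm{OPT}\le c^2/2$, Lemma 4.1 applies with $\lambda=2/c^2$ and gives
$$(1-\delta)(1-1/c)<1-e^{-2n/c^2}.$$
Hence $e^{-2n/c^2}<\delta+1/c\le2/c$. But $e^{-2n/c^2}\ge c^{-1/2}\ge2/c$. This contradiction proves the claim.

The cost is at most $c^2+2n$, so the ratio is at most $2+4n/c^2\le2+\ln c\le2c$. ∎

## D Missing Proofs for Sections 5 and 6

*Proof of Lemma 5.2.* Simulate the given algorithm on a copy of the instance whose true sizes equal the predictions. Give each active real job the rate that its copy receives. In addition, run RR on the active real jobs at speed $\delta+\epsilon$.

With exact predictions, every job finishes no later than its copy. With arbitrary predictions, every stretch is at most $n/(\delta+\epsilon)$, while every stretch in the optimum is at least $1$. ∎

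*Proof of Theorem 5.3.* Assume $n\ge3$. At time $0$, release a job $J$ with prediction $n$ and a correctly predicted unit job. Let $y$ be the processing that $J$ receives by time $1$ when its true size is $n$ and nothing else arrives before then.

We claim that $y\ge1/(2nR)$. Otherwise, give $J$ a true size strictly between $y$ and $1/(2nR)$, and pad the instance. The algorithm behaves identically until time $1$, so the stretch of $J$ exceeds $2nR$. Running $J$ first gives $\mathrm{OPT}\le2n^{1/k}\le2n$. This contradicts robustness.

Now let $J$ have size $n$, and continue with exact predictions. Call the unit job level $0$, and put $T_0=1$. Level $i\ge1$ releases jobs of size $2^{-i}$ back to back from $T_{i-1}$. It ends at the first time $T_i=T_{i-1}+m_i2^{-i}$, with $m_i\ge1$ an integer, at which one of the following holds:

- the algorithm has finished level $i-1$; or
- $n$ jobs have been released in total, in which case the instance ends.

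Let $M$ be the last level, so $m_1+\dots+m_M=n-2$.

Fix $0\le i<M$. Levels $0,\dots,i$ have total size $T_i$, and the algorithm has spent at least $y$ time on $J$ by $T_i$. At least $y$ of their work therefore remains at $T_i$, and it all belongs to level $i$. Hence $y\le n2^{-i}$. Taking $i=M-1$ gives
$$M\le1+\log_2(2n^2R)=O(\log R).$$

Moreover, some level-$i$ job is unfinished at $T_i+(m_{i+1}-1)2^{-i-1}$. For $m_{i+1}=1$ we have just shown this, and otherwise it follows from the minimality of $m_{i+1}$. That job was released by $T_i-2^{-i}$, so its stretch is at least $m_{i+1}/2$. The algorithm's cost is thus at least
$$\tfrac12\|(m_1,\dots,m_M)\|_k\ge\tfrac12(n-2)M^{1/k-1}.$$

The optimum can run all levels on arrival and $J$ last. Every stretch is then at most $2$, so $\mathrm{OPT}\le2n^{1/k}$. The ratio is $\Omega((n/M)^{1-1/k})$. ∎

*Proof of Theorem 5.1.* The lower bound follows from Theorem 5.3 together with Theorem 3.2, or Theorem 3.3 with $\eta=1$.

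For the upper bound, the case $R=\infty$ is given by Theorems 4.2 and 4.4. Let $R$ be finite, let $n$ be large, and put $\delta=n/R$. By Lemma 5.2, it suffices to obtain the claimed ratio with exact sizes at speed $1-\delta$.

For finite $k$, use Capped-EDF with $N=n$ and
$$\theta=\max\{4n^{(k+1)/(2k)},\ 16n/\ln R\}\le4n.$$
Then $e^{2n/\theta}\le R^{1/8}$ and $8n^2\theta\le32n^3\le R^{7/8}$. Thus (1) holds, and Theorem 4.2 gives ratio $O(\theta^{1-1/k})$.

For $k=\infty$, define $c_0$ by $c_0^2\ln c_0=4n$, and put $c=\max\{c_0,\,4n/\ln R\}$. Then $4\le c\le n$, so $\delta\le1/c$. Also, $e^{-2n/c}\ge R^{-1/2}\ge\delta$. Theorem 4.4(ii) gives ratio $2c$. ∎

*Proof of Theorem 6.1.* The upper bound follows from Lemma 5.2 with $\delta=0$, applied to the algorithms of Theorems 4.2 and 4.4(ii).

For the lower bound, let the consistency be at most $c$, where $1\le c=o(n)$. Put $w=\lceil\sqrt{cn}\rceil$, so that $c=o(w)$ and $w=o(n)$. Release $w$ unit jobs back to back from time $0$. Also release $n-w$ large jobs at time $0$, with sizes $n^2,n^3,\dots$. All predictions are exact.

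Running the unit jobs on arrival and then the large jobs in increasing size gives $\mathrm{OPT}=1+o(1)$. The algorithm therefore completes the unit jobs by time $w+2c$. By then, the large jobs have received total processing at most
$$(1+\epsilon)(w+2c)-w=(\epsilon+o(1))w.$$
So there is a number $y=(\epsilon+o(1))w/n=o(1)$ such that some large job has received less than $y$.

Change that job's true size to $y$, keeping its prediction. The algorithm behaves identically until time $w$, so the job's stretch is at least $w/y=(1-o(1))n/\epsilon$. Running this job first and the others in the same order as before gives $\mathrm{OPT}=1+o(1)$. ∎
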